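\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newtheorem{assumption}{A\!\!}
\newtheorem{definition}{Definition}

\newcommand{\p}{\mathbf{p}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}
\newcommand{\bPsi}{\boldsymbol{\Psi}}
\newcommand{\T}{\mathbb{T}}

\title{Recovering Every Sparse Scene from Few Sensors:\\A Restricted Isometry Analysis of Co-Arrays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An array of $n$ sensors produces about $n^2$ pairwise measurements. It is known that roughly $\sqrt{s}$ randomly placed sensors recover any one fixed scene of $s$ sources on a grid of $N$ directions. Guarantees that hold stably for \emph{all} such scenes have required about $\min\{s,\sqrt N\}$ sensors. This work shows that the optimal number is $s^{1/2+o(1)}$ whenever $s$ is at least a fixed power of $N$, with plain $\ell_1$ minimization as the decoder. The main tool is a restricted isometry property (RIP) for a quadratic form sampled at random sensor positions. It also shows that a fully random array satisfies the RIP of order $s$ with $s^{2/3}\,\mathrm{polylog}\,N$ sensors, where earlier bounds needed at least $s$. The optimal exponent $1/2$ is reached by pairing random transmitters with receivers that split the scene into sparser bands.
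\end{abstract}

\section{Introduction}
Many imaging systems take one measurement for each \emph{pair} of sensors. A MIMO radar records an echo for every transmitter and receiver, and a passive array or interferometer records the correlation of every two antennas. In both cases the data are Fourier samples of the scene on the sum set or difference set of the sensor positions, called the co-array. Counting equations suggests that $n$ sensors should resolve up to about $n^2$ sources.

Existing results reach this count only by giving up stability or uniformity. Minimum-redundancy and nested arrays \cite{moffet,nested} identify $s$ sources from $O(\sqrt s)$ sensors when the data are exact. Their co-array is a short interval, so clustered sources cannot be recovered stably \cite{donoho}, and covering all lags of an $N$-point grid takes order $\sqrt N$ sensors. For random arrays, H\"ugel, Rauhut and Strohmer \cite{hrs} and Rossi, Haimovich and Eldar \cite{rhe} obtained recovery from $O(\sqrt s\log N)$ sensors. These guarantees are nonuniform: the scene must be fixed before the array is drawn. An array, however, is built once and then used on every scene.

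The uniform guarantees that we know of for random arrays need $n\gtrsim s$. They rely on coherence \cite{fsy,rhe}, or on the isometry constants of the two factors of a Khatri--Rao product \cite{khanna}. Near-optimal RIP bounds are available when the rows are independent \cite{rv,hr,bik}, and for Khatri--Rao products with independent columns \cite{fengler}. A co-array has neither kind of independence. Indeed, when $n\ll s$ the array has fewer random parameters than the scene has unknowns. This leaves the question: \textit{how many sensors does a single array need in order to recover every $s$-sparse scene stably?} We determine this number up to a subpolynomial factor.

Our starting point is an idea that Nguyen and Wai \cite{nw} used for graph learning with hidden nodes. They regard a pairwise objective on the observed nodes as a randomly sampled quadratic form, prove an RIP for that form on bandlimited signals, and conclude that the unmodified method still works. We apply this view to the energy measured by a co-array. Their signals lie in one fixed subspace, so a matrix Chernoff bound suffices. Here the support is arbitrary, and a different proof is needed. The contributions are as follows.
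\begin{itemize}
\item We prove an RIP for $n$ random transmitters and \emph{any} receive array. The isometry constant is the usual one for $n$ random Fourier samples, multiplied by the peak sidelobe of the receivers, up to logarithms (Theorem~\ref{thm:rip}).
\item We deduce that a fully random array has the RIP of order $s$ with $s^{2/3}\,\mathrm{polylog}\,N$ sensors (Corollary~\ref{cor:random}). To our knowledge this is the first uniform guarantee for such arrays with more sources than sensors. We do not reach the exponent $1/2$ for fully random arrays.
\item We construct receivers for which $s^{1/2+o(1)}$ sensors in total give uniform stable recovery (Theorem~\ref{thm:opt}). No array can use fewer than $\sqrt s$, so this settles the exponent in the question above.
\end{itemize}

\noindent\textbf{Notations.} We write $[N]=\{0,\dots,N-1\}$, $\T=\mathbb{R}/\mathbb{Z}$, $e(t)=\exp(2\pi \mathrm{i}t)$ and $L=\lceil\log_2N\rceil$. The standard basis vectors are $\be_k$. The restriction of $\z$ to an index set $S$ is $\z_S$, and $\sigma_s(\z)$ is the $\ell_1$ distance from $\z$ to the $s$-sparse vectors. The letter $C$ denotes absolute constants whose value may change. Throughout, $N$ exceeds a sufficiently large absolute constant.

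\section{Preliminaries}
A scene is a vector $\p\in\mathbb{C}^N$ indexed by a grid of far-field directions. The grid spacing is the Rayleigh resolution of a linear aperture, and sensor positions are measured as fractions of that aperture. Put
\[
f_{\p}(t)=\sum_{k\in[N]}p_k\,e(kt),\qquad t\in\T .
\]
A transmitter at $x$ and a receiver at $y$ measure $f_\p(x+y)$. For uncorrelated sources with powers $p_k$, two passive sensors at $t$ and $t'$ have correlation $f_\p(t-t')$. Passive sensors at $x$ and $-y$ therefore give the same data, and we use the active terminology for both settings.

We describe the receivers by a finitely supported probability measure $\nu$ on $\T$. Its support gives their positions, and its masses are weights used in the data fit. Given transmitters $x_1,\dots,x_n$, the measurement matrix is
\begin{equation}\label{eq:phi}
[\bPhi_\nu]_{(i,y),k}=\sqrt{\nu(y)/n}\;e\big(k(x_i+y)\big).
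\end{equation}
Its columns have unit norm, and it uses $n+|\mathrm{supp}\,\nu|$ sensors.

\begin{assumption}\label{as:x}
We have $1\le n\le N$, the measure $\nu$ is fixed, and $x_1,\dots,x_n$ are independent and uniform on $\T$.
\end{assumption}

\begin{definition}
The peak sidelobe of $\nu$ is $\mu(\nu)=\max_{0<|k|<N}|\hat\nu(k)|$, where $\hat\nu(k)=\sum_y\nu(y)e(ky)$. The isometry constant of a matrix $\bPhi$ is
\[
\delta_s(\bPhi)=\max\big\{|\bu^*(\bPhi^*\bPhi-\I)\bv| : \bu,\bv \text{ are $s$-sparse unit vectors}\big\}.
\]
\end{definition}
\noindent Taking $\bu=\bv$ shows that $\delta_s$ dominates the usual restricted isometry constant. If $\nu$ is the empirical measure of $r$ independent uniform points, Hoeffding's inequality and a union bound give
\begin{equation}\label{eq:bias}
\mu(\nu)\le C\sqrt{L/r}\quad\text{with probability at least }1-N^{-8}.
\end{equation}

\subsection{Uniform Stable Recovery}
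Suppose that the data $\mathbf{d}$ satisfy $\|\mathbf{d}-\bPhi\p\|_2\le\eta$. Under the normalization \eqref{eq:phi}, this holds whenever each value $f_\p(x_i+y)$ is known to within $\eta$. The decoder is basis pursuit, which takes no account of the structure of the array:
\begin{equation}
\hat\p\in\arg\min\big\{\|\z\|_1:\|\bPhi\z-\mathbf{d}\|_2\le\eta\big\}. \tag{BP}\label{eq:bp}
\end{equation}
We analyze it through a form of the robust width condition \cite{cm}.

\begin{definition}
The matrix $\bPhi$ is $(s,A)$-stable if $\|\z\|_2\le A\|\bPhi\z\|_2+\|\z\|_1/(4\sqrt s)$ for all $\z\in\mathbb{C}^N$.
\end{definition}
\noindent The error $\z=\hat\p-\p$ satisfies $\|\bPhi\z\|_2\le2\eta$. Also, $\|\hat\p\|_1\le\|\p\|_1$ gives $\|\z\|_1\le2\sqrt s\|\z\|_2+2\sigma_s(\p)$. For an $(s,A)$-stable matrix it follows that
\begin{equation}\label{eq:recovery}
\|\hat\p-\p\|_2\le\frac{\sigma_s(\p)}{\sqrt s}+4A\eta\qquad\text{for all scenes $\p$ and all admissible $\mathbf{d}$.}
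\end{equation}
No separation between the sources is assumed.

Any array with this property has at least $\sqrt s$ sensors. With fewer, there are fewer than $s$ pairwise measurements, and two scenes on the same $s$-element support produce identical data.

\section{Main Result}
We first treat arrays whose receivers are arbitrary or random. We then use that result to design receivers that attain the optimal exponent.

\medskip\noindent
{\bf I.~Random Arrays.} Expanding \eqref{eq:phi} gives
\begin{equation}\label{eq:form}
\bu^*(\bPhi_\nu^*\bPhi_\nu-\I)\bv=\frac1n\sum_{i=1}^n\ \sum_{k\ne l}\bar u_kv_l\,\hat\nu(l-k)\,e\big((l-k)x_i\big).
\end{equation}
Thus the receivers fix a quadratic form, and the transmitters sample it at random.

\begin{Theorem}\label{thm:rip}
Suppose A\ref{as:x} holds. With probability at least $1-N^{-8}$, for every $s\ge1$,
\begin{equation}\label{eq:main}
\delta_s(\bPhi_\nu)\le C L^5\,\mu(\nu)\left(\sqrt{\frac sn}+\frac sn\right).
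\end{equation}
\end{Theorem}
\noindent A single receiver has $\mu=1$, and \eqref{eq:main} is then the familiar bound for random Fourier samples, up to logarithms. For $r$ random receivers and $s\le n$, the bound is $\sqrt{s/(nr)}$ up to logarithms, as if all $nr$ measurements were independent.

The term $\mu s/n$ cannot be removed. Let $\nu$ put mass $\mu$ at $0$ and spread the remaining mass evenly over the multiples of $1/N$. Then $\bPhi_\nu^*\bPhi_\nu-\I=\mu(\mathbf{G}-\I)$, where $\mathbf{G}\succeq0$ has unit diagonal and rank at most $n$. Hence $\delta_s\ge\mu(s/n-1)$ for $s\le N$.

\medskip\noindent
\emph{Proof Insight:} As in \cite{rv}, we approximate sparse vectors by Maurey's empirical method. The approximants are too noisy to be substituted into \eqref{eq:form}, so we use them only to group sparse vectors into cells. Within a cell, the forms are close in mean square by Parseval's identity. They are also close pointwise, apart from a residual whose sample mean is controlled by the ordinary one-sided RIP. Both estimates carry the factor $\mu(\nu)$. Chaining with truncated increments, in the spirit of \cite{ossiander,hr}, combines them. Appendix~A gives the proof.

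\medskip
Now consider one array of independent uniform positions $t_1,\dots,t_n$. Let $\bPsi_\pm$ have entries $e(k(t_i\pm t_j))/\sqrt{n(n-1)}$, with rows indexed by the ordered pairs $i\ne j$. These are its sum and difference co-array matrices.

\begin{Corollary}\label{cor:random}
Let $2\le n\le N$ and fix either sign. With probability at least $1-N^{-5}$, for every $s\ge1$,
\[
\delta_s(\bPsi_\pm)\le CL^{11/2}\left(\frac{\sqrt s}{n}+\frac{s}{n^{3/2}}\right).
\]
On this event, $\bPsi_\pm$ is $(s,3)$-stable whenever $n\ge Cs^{2/3}L^6$.
\end{Corollary}
\noindent Up to logarithms, a random array of $n$ sensors therefore recovers all scenes with $n^{3/2}$ sources. The proof is in Appendix~B.

\medskip\noindent
{\bf II.~Designed Receivers.} Theorem~\ref{thm:rip} is efficient at sparsity $n$ and loses a power of $s/n$ beyond it. To avoid this loss, we choose receivers that also act as a filter bank, so that the theorem is only ever applied at sparsity $n$.

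\begin{Theorem}\label{thm:opt}
For every $2\le s\le N$ there are an integer $n\le N$ and a measure $\nu$ with
\begin{equation}\label{eq:count}
n+|\mathrm{supp}\,\nu|\le\sqrt s\,\exp\Big(C(\ln s\cdot\ln L)^{2/3}+C(\ln L)^2\Big)
\end{equation}
such that, under A\ref{as:x}, the matrix $\bPhi_\nu$ is $(s,C\sqrt{\ln s})$-stable with probability at least $1-N^{-7}$.
\end{Theorem}
\noindent The right side of \eqref{eq:count} is always $\sqrt s\,N^{o(1)}$. It is $s^{1/2+o(1)}$ when $\ln s/(\ln\ln N)^2\to\infty$, and in particular when $s\ge N^{c}$ for a fixed $c>0$. By the lower bound in Section~2.1, the least number of sensors for uniform stable recovery is then $s^{1/2+o(1)}$. For example, at $s=\sqrt N$ the earlier uniform guarantees need about $N^{1/2}$ sensors, Corollary~\ref{cor:random} needs $N^{1/3+o(1)}$, and Theorem~\ref{thm:opt} needs $N^{1/4+o(1)}$.

\medskip\noindent
\emph{Proof Insight:} Repeating a receive array with period $1/q$ splits the measured energy exactly among the residue classes modulo $q$. This is the aliasing filter of sparse Fourier algorithms \cite{iwen}. We need a few moduli that spread \emph{every} support over many classes. We obtain them as products of primes, by combining Trevisan's reconstruction argument \cite{trevisan}, the weak designs of \cite{rrv}, and the counting behind Gallagher's larger sieve \cite{gallagher}. Condensers play a related role for the Walsh--Hadamard transform in \cite{ci}. Theorem~\ref{thm:rip} then controls each class. As in \cite{gstv}, we use one filter bank for each dyadic sparsity level to obtain an $\ell_2$ error bound. Appendix~C gives the proof.

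\section{Conclusion}
Viewing a co-array as a randomly sampled quadratic form yields guarantees that hold for all sparse scenes at once. With designed receivers, $s^{1/2+o(1)}$ sensors suffice for \eqref{eq:bp}, and this exponent is optimal. Two questions remain open. The overhead in \eqref{eq:count} is subpolynomial, and we do not know whether it can be made polylogarithmic. For fully random arrays, our results place the exponent between $1/2$ and $2/3$. The example after Theorem~\ref{thm:rip} shows that closing this gap will require more information about the receivers than their peak sidelobe.

\section*{Appendix A: Proof of Theorem~\ref{thm:rip}}
Write $\langle F\rangle_X=\frac1n\sum_iF(x_i)$ and $\langle F\rangle=\int_\T F$. We use two standard facts.
\begin{itemize}
\item[(F1)] Let $\xi_1,\dots,\xi_m$ be i.i.d.\ complex variables with $|\xi_1|\le B$ and $\mathbb{E}|\xi_1|^2\le\sigma^2$, and let $h\ge1$. With probability at least $1-4e^{-h}$, their average is within $C(\sigma\sqrt{h/m}+Bh/m)$ of $\mathbb{E}\xi_1$ (Bernstein). The same holds with the bound $CB\sqrt{h/m}$ (Hoeffding).
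\item[(F2)] If $n\ge Cs_0\ln^4N$, then with probability at least $1-N^{-\ln^3N}$ we have $\langle|f_\z|^2\rangle_X\le2\|\z\|_2^2$ for all $s_0$-sparse $\z$ \cite[Theorem 12.31]{fr}.
\end{itemize}
The inequality in (F2) always holds for $s_0=1$. Take $s_0=\max\{1,\lfloor n/(C\ln^4N)\rfloor\}$ and split an $n$-sparse vector into $\lceil n/s_0\rceil$ pieces. By the Cauchy--Schwarz inequality, with probability at least $1-N^{-10}$,
\begin{equation}\label{eq:D}
1\le D:=\max\big\{\langle|f_\z|^2\rangle_X:\ \z\text{ is $n$-sparse},\ \|\z\|_2\le1\big\}\le CL^4 .
\end{equation}

We may assume $\mu(\nu)>0$. Put $\beta(0)=0$ and $\beta(k)=\hat\nu(k)/\mu(\nu)$ for $0<|k|<N$, so that $|\beta|\le1$. For real vectors define the bilinear form
\[
Q_{\bu,\bv}(x)=\sum_{k,l}u_kv_l\,\beta(l-k)\,e((l-k)x).
\]
Then $\langle Q_{\bu,\bv}\rangle=0$ and $|Q_{\bu,\bv}|\le\|\bu\|_1\|\bv\|_1$. The right side of \eqref{eq:form} equals $\mu(\nu)\langle Q_{\bu,\bv}\rangle_X$.

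Fix $s\le n$ and put $\theta=\sqrt{s/n}\le1$. Let $\Sigma$ be the set of pairs $(\bu,\bv)$ of nonnegative $s$-sparse vectors of $\ell_2$ norm at most $1$. For such a pair, define the residual
\[
W_{\bu,\bv}(x)=\frac1{\sqrt s}\Big(\sum_ku_k|Q_{\be_k,\bv}(x)|^2+\sum_lv_l|Q_{\bu,\be_l}(x)|^2\Big).
\]
Each of $|Q_{\be_k,\bv}|$ and $|Q_{\bu,\be_l}|$ equals $|f_\z|$ for an $s$-sparse $\z$ with $\|\z\|_2\le1$. Since $\|\bu\|_1,\|\bv\|_1\le\sqrt s$, we get
\begin{equation}\label{eq:W}
\langle W_{\bu,\bv}\rangle+\langle W_{\bu,\bv}\rangle_X\le2+2D\le4D\qquad\text{for all }(\bu,\bv)\in\Sigma .
\end{equation}
Let $\mathcal N_m$ be the set of averages of $m$ vectors from $\{\mathbf 0,\sqrt s\,\be_0,\dots,\sqrt s\,\be_{N-1}\}$, with repetition allowed. Then $|\mathcal N_m|\le(N+1)^m$.

\begin{Lemma}\label{lem:maurey}
Put $\tau_m=C_1Ln/m$, where $C_1\ge1$ is a suitable absolute constant. For each $(\bu,\bv)\in\Sigma$ and each integer $1\le m\le2n$, there are $\bu',\bv'\in\mathcal N_m$ such that, everywhere on $\T$,
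\[
|f_{\bu'}-f_\bu|,\ |f_{\bv'}-f_\bv|\le\theta\sqrt{\tau_m},\qquad
|Q_{\bu',\bv'}-Q_{\bu,\bv}|\le\theta\,(\tau_m+W_{\bu,\bv}).
\]
\end{Lemma}
\begin{proof}
Let $\boldsymbol\xi$ equal $\sqrt s\,\be_k$ with probability $u_k/\sqrt s$, and $\mathbf 0$ with the remaining probability. Then $\mathbb{E}\boldsymbol\xi=\bu$. Let $\bu'$ be the average of $m$ independent copies of $\boldsymbol\xi$, and construct $\bv'$ from $\bv$ in the same way, independently.

Fix $x$, and apply (F1) each time with $h=10\ln N$. Since $|f_{\boldsymbol\xi}(x)|\le\sqrt s$, Hoeffding's bound gives $|f_{\bu'}(x)-f_\bu(x)|\le C\sqrt{sL/m}=C\theta\sqrt{Ln/m}$. The same holds for $\bv'$. Next, write
\[
Q_{\bu',\bv'}-Q_{\bu,\bv}=Q_{\bu'-\bu,\bv}+Q_{\bu,\bv'-\bv}+Q_{\bu'-\bu,\bv'-\bv}.
\]
We have $|Q_{\boldsymbol\xi,\bv}(x)|\le s$ and $\mathbb{E}|Q_{\boldsymbol\xi,\bv}(x)|^2\le sW_{\bu,\bv}(x)$. By Bernstein's bound, the first term has modulus at most
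\[
C\sqrt{sL\,W_{\bu,\bv}(x)/m}+CsL/m .
\]
The second term is symmetric.

For the third term, Hoeffding's bound and a union bound over $k$ give $\max_k|Q_{\be_k,\bv'-\bv}(x)|\le C\sqrt{sL/m}$. Condition on such a $\bv'$. Then $|Q_{\boldsymbol\xi,\bv'-\bv}(x)|\le Cs\sqrt{L/m}$, and a second use of Hoeffding's bound gives $|Q_{\bu'-\bu,\bv'-\bv}(x)|\le CsL/m$.

Since $s=\theta^2n$ and $\theta\le1$, the AM--GM inequality bounds the sum of the three moduli by $\theta\,(CLn/m+W_{\bu,\bv}(x))$. For fixed $x$, these estimates fail with probability $O(N^{-9})$. Some choice of $\bu',\bv'$ therefore satisfies them on a grid of $N^6$ equally spaced points.

Each function $f$, $Q$, $W$ in the statement is a trigonometric polynomial with frequencies in $(-N,N)$, and its coefficients have absolute sum at most $2N$. It changes by $O(N^{-4})$ between any point and the nearest grid point. As $\theta\ge N^{-1/2}$ and $Ln/m\ge1$, this error is absorbed by enlarging $C_1$.
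\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rip}]
\emph{Cells.} Let $m$ range over $1,2,4,\dots,m_*$, where $n\le m_*<2n$. For each $m$, assign to every pair in $\Sigma$ one approximating pair from Lemma~\ref{lem:maurey}. This partitions $\Sigma$ into at most $(N+1)^{2m}$ cells. Choose one member of each cell as its representative. None of these choices depends on $x_1,\dots,x_n$.

Fix $(\bu,\bv)\in\Sigma$, with form $Q$ and residual $W$. Let $(\bu_m,\bv_m)\in\Sigma$ be its representative at level $m$, with form $Q_m$ and residual $W_m$. The two pairs share an approximant, so
\begin{equation}\label{eq:point}
|Q-Q_m|\le\theta\,(2\tau_m+W+W_m),
\end{equation}
and both $\|f_\bu-f_{\bu_m}\|_\infty$ and $\|f_\bv-f_{\bv_m}\|_\infty$ are at most $2\theta\sqrt{\tau_m}$. The function $Q$ is obtained from $\overline{f_\bu}f_\bv$ by multiplying its Fourier coefficients by $\beta$. By Parseval's identity,
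\begin{equation}\label{eq:l2}
\|Q-Q_m\|_{L^2}\le\|f_\bu-f_{\bu_m}\|_\infty\|f_\bv\|_{L^2}+\|f_{\bu_m}\|_{L^2}\|f_\bv-f_{\bv_m}\|_\infty\le4\theta\sqrt{\tau_m}.
\end{equation}
Set $Q_{1/2}=W_{1/2}=0$ and $\tau_{1/2}=2\tau_1$. Then \eqref{eq:point} and the final bound of \eqref{eq:l2} also hold for $m=1/2$, because $|Q|\le s$ and $\|Q\|_{L^2}\le\|f_\bu\|_\infty\|f_\bv\|_{L^2}\le\sqrt s$.

\emph{Truncation.} Put $\Delta_m=Q_m-Q_{m/2}$ and $V_m=2W+W_m+W_{m/2}$. Then
\[
|\Delta_m|\le\theta(6\tau_m+V_m),\qquad\|\Delta_m\|_{L^2}\le10\theta\sqrt{\tau_m}.
\]
Let $G_m=\Delta_m\mathbf 1\{|\Delta_m|\le12\theta\tau_m\}$. Wherever $G_m\ne\Delta_m$ we have $\theta V_m\ge|\Delta_m|/2$. Hence $|\Delta_m-G_m|\le2\theta V_m$ everywhere, and \eqref{eq:W} gives
\begin{equation}\label{eq:trunc}
\langle|\Delta_m-G_m|\rangle_X+\langle|\Delta_m-G_m|\rangle\le32\theta D .
\end{equation}

\emph{Concentration.} The function $G_m$ is determined by the representatives at levels $m$ and $m/2$. As $(\bu,\bv)$ varies, it ranges over a fixed family of at most $(N+1)^{3m}$ functions. Apply Bernstein's bound with $h=CmL$ to each of them. With probability at least $1-N^{-10}$, they all satisfy
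\begin{equation}\label{eq:bern}
|\langle G_m\rangle_X-\langle G_m\rangle|\le C\theta\Big(\sqrt{\tau_m mL/n}+\tau_m mL/n\Big)\le C\theta L^2 .
\end{equation}
Now $Q=(Q-Q_{m_*})+\sum_m\Delta_m$ and $\langle Q\rangle=0$. There are at most $L+1$ levels, and $\tau_{m_*}\le C_1L$. Combining \eqref{eq:D}, \eqref{eq:W}, \eqref{eq:point}, \eqref{eq:trunc} and \eqref{eq:bern}, we obtain, uniformly over $\Sigma$,
\[
|\langle Q\rangle_X|\le\theta(4\tau_{m_*}+8D)+(L+1)\,\theta\,(CL^2+32D)\le C\theta L^5 .
\]

\emph{Conclusion.} A complex $s$-sparse unit vector is a combination of four nonnegative $s$-sparse vectors of norm at most $1$, with coefficients $\pm1,\pm\mathrm{i}$. Thus $\delta_s\le CL^5\mu(\nu)\sqrt{s/n}$. A union bound over all $s\le n$ and all levels leaves a failure probability of at most $(1+N(L+1))N^{-10}\le N^{-8}$.

For $s>n$, split each of the two vectors into $\lceil s/n\rceil$ disjoint $n$-sparse pieces. The Cauchy--Schwarz inequality gives $\delta_s\le\lceil s/n\rceil\delta_n$, which completes \eqref{eq:main}.
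\end{proof}

\section*{Appendix B: Proof of Corollary~\ref{cor:random}}
The next lemma is the standard sorting argument. We keep the factor $\delta$ in its last term because Appendix~C needs it.

\begin{Lemma}\label{lem:sort}
If $\delta_r(\bPhi)\le\delta\le1/2$, then for every $\z$ and every $S$ with $|S|\le r$,
\[
\|\z_S\|_2\le3\|\bPhi\z\|_2+2\delta\|\z\|_1/\sqrt r .
\]
\end{Lemma}
\begin{proof}
Sort the entries of $\z$ by decreasing modulus and cut them into consecutive blocks $S_0,S_1,\dots$ of size $r$, the last possibly shorter. Then $\|\z_S\|_2\le\|\z_{S_0}\|_2$. Also $\|\z_{S_j}\|_2\le\|\z_{S_{j-1}}\|_1/\sqrt r$ for $j\ge1$. Therefore
\begin{align*}
\|\z_{S_0}\|_2^2&=(\bPhi\z_{S_0})^*\bPhi\z-\sum_{j\ge0}\z_{S_0}^*(\bPhi^*\bPhi-\I)\z_{S_j}\\
&\le\|\z_{S_0}\|_2\Big(\sqrt{1+\delta}\,\|\bPhi\z\|_2+\delta\|\z_{S_0}\|_2+\delta\|\z\|_1/\sqrt r\Big).
\end{align*}
Rearranging with $\delta\le1/2$ proves the claim.
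\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:random}]
For $I\subset\{1,\dots,n\}$ with $|I|=\lfloor n/2\rfloor$, let $\bPhi^I$ be the matrix \eqref{eq:phi} with transmitters $(t_i)_{i\in I}$ and with $\nu$ the empirical measure of $(\pm t_j)_{j\notin I}$. By symmetry among the ordered pairs, $\bPsi_\pm^*\bPsi_\pm$ is the average of $(\bPhi^I)^*\bPhi^I$ over all such $I$.

Call $I$ good if $\delta_s(\bPhi^I)\le CL^{11/2}(\sqrt s/n+s/n^{3/2})$ for all $s$. Condition on the receivers and use \eqref{eq:bias} and Theorem~\ref{thm:rip}. Each $I$ is then good with probability at least $1-2N^{-8}$. By Markov's inequality, with probability at least $1-2N^{-6}$, at most a fraction $N^{-2}$ of the sets are not good. Since $\delta_s(\bPhi^I)\le N$ always, these sets add at most $1/N\le1/n$ to the average. This proves the bound on $\delta_s(\bPsi_\pm)$.

If $n\ge Cs^{2/3}L^6$, then $\delta_{64s}(\bPsi_\pm)\le1/2$. By Lemma~\ref{lem:sort}, the $64s$ largest entries of any $\z$ have $\ell_2$ norm at most $3\|\bPsi_\pm\z\|_2+\|\z\|_1/(8\sqrt s)$. Every other entry has modulus at most $\|\z\|_1/(64s)$, so those entries have $\ell_2$ norm at most $\|\z\|_1/(8\sqrt s)$. Adding the two bounds gives stability.
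\end{proof}

\section*{Appendix C: Proof of Theorem~\ref{thm:opt}}
Define
\[
\ell=\big\lceil(\ln s\cdot\ln L)^{1/3}+6\log_2(2L)\big\rceil,\qquad b=2^\ell L^3,\qquad T=\frac{2^\ell}{8L^3},\qquad R=2^{2\ell^2}.
\]
Then $T\ge2^{\ell/2}$ and $2b/T=16L^6$. For large $N$ we have $\ell\le L$ and $\ln b\le 2L$. By the prime number theorem, the interval $(b,2b]$ contains at least $b/(2\ln b)\ge L2^\ell$ primes. Choose disjoint sets $\mathcal P_1,\dots,\mathcal P_L$ of such primes, each of size $2^\ell$.

\begin{Lemma}\label{lem:sieve}
Fix $i$. For each $\pi\in\mathcal P_i$, let $B_\pi$ be a set of at most $T$ residues modulo $\pi$. Let $Z$ be the set of $k\in[N]$ such that $(k\bmod\pi)\in B_\pi$ for at least a fraction $1/(2L)$ of the primes $\pi\in\mathcal P_i$. Then $|Z|\le2^\ell/L$.
\end{Lemma}
\begin{proof}
Let $Z_\pi$ count the $k\in Z$ with $(k\bmod\pi)\in B_\pi$, so that $\sum_\pi Z_\pi\ge2^\ell|Z|/(2L)$. Count the triples $(k,k',\pi)\in Z^2\times\mathcal P_i$ with $k\equiv k'\pmod\pi$. Two applications of the Cauchy--Schwarz inequality show that there are at least
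\[
\sum_\pi\frac{Z_\pi^2}{T}\ge\frac{2^\ell|Z|^2}{4L^2T}=2L|Z|^2 .
\]
A nonzero integer of modulus less than $N$ has at most $L$ prime divisors, so there are at most $2^\ell|Z|+L|Z|^2$ triples. Comparing the two counts proves the claim.
\end{proof}

\begin{Lemma}\label{lem:bank}
There are a set $\mathcal C$ of $R$ seeds and positive integers $q_{c,m}\le(2b)^m$, for $c\in\mathcal C$ and $0\le m\le L$, with the following property. Let $S\subseteq[N]$ and $1\le m\le L$. Call $k\in S$ \emph{light for $c$} if at most $|S|/T^m$ elements of $S$ are congruent to $k$ modulo $q_{c,m}$. Then all but at most $R(2b)^{2(m-1)}$ elements of $S$ are light for at least half of the seeds.
\end{Lemma}
\begin{proof}
\emph{The moduli.} We first choose sets $I_1,\dots,I_L\subset[\ell]\times[2\ell]$ of size $\ell$ with
\begin{equation}\label{eq:design}
\sum_{j<i}2^{|I_i\cap I_j|}\le2(i-1)\qquad\text{for all }i.
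\end{equation}
Each set is the graph of a function $[\ell]\to[2\ell]$. Given the earlier sets, a uniformly random function has $\mathbb{E}\,2^{|I_i\cap I_j|}=(1+\frac1{2\ell})^\ell<2$ for each $j<i$. So a valid $I_i$ exists.

Let $\mathcal C=\{0,1\}^{[\ell]\times[2\ell]}$, and identify $\mathcal P_i$ with $\{0,1\}^{I_i}$. Let $\pi_{c,i}\in\mathcal P_i$ be the prime named by the restriction of $c$ to $I_i$. Put $q_{c,m}=\pi_{c,1}\cdots\pi_{c,m}$ and $q_{c,0}=1$.

\emph{Short lists.} For a seed $c$, an index $i\ge1$ and a class $a$ modulo $q_{c,i-1}$, define a set $B(c,i,a)$ of residues modulo $\pi_{c,i}$. If the class $a$ contains more than $|S|/T^{i-1}$ elements of $S$, the set is empty. Otherwise it consists of the residues taken by more than $|S|/T^i$ of those elements. In both cases $|B(c,i,a)|\le T$.

Suppose that $k\in S$ is not light for $c$. Let $i$ be the first index at which the class of $k$ modulo $q_{c,i}$ contains more than $|S|/T^i$ elements of $S$. Then $1\le i\le m$, and
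\begin{equation}\label{eq:list}
(k\bmod\pi_{c,i})\in B\big(c,i,k\bmod q_{c,i-1}\big).
\end{equation}

\emph{Counting exceptions.} Suppose that $k$ is light for fewer than half of the seeds. For some $i\le m$, the relation \eqref{eq:list} then holds for at least a fraction $1/(2L)$ of the seeds. By averaging, we can fix the bits outside $I_i$ so that this remains true among the $2^\ell$ remaining seeds.

Over these seeds, $\pi_{c,i}$ takes each value in $\mathcal P_i$ once, while for $j<i$ the prime $\pi_{c,j}$ takes $2^{|I_i\cap I_j|}$ values. Record the residue of $k$ modulo each of these earlier primes. By \eqref{eq:design}, this table has at most $2(m-1)$ entries, each with at most $2b$ possible values.

Define the description of $k$ to consist of $i$, the fixed bits and the table. There are at most $L\cdot R2^{-\ell}\cdot(2b)^{2(m-1)}$ descriptions. By the Chinese remainder theorem, a description determines $k\bmod q_{c,i-1}$ for each remaining seed. It therefore determines the list in \eqref{eq:list} for each prime in $\mathcal P_i$. By Lemma~\ref{lem:sieve}, at most $2^\ell/L$ exceptional elements share a description. Multiplying the two counts proves the lemma.
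\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
\emph{The array.} Put
\[
\Gamma=(16L^6)^{2\log_2(128s)/\ell},\qquad n=\big\lceil16\,\Gamma\sqrt{Rs}\,\big\rceil .
\]
By the choice of $\ell$, each of $\ln R$, $\ln b$ and $\ln\Gamma$ is at most $C(\ln s\cdot\ln L)^{2/3}+C(\ln L)^2$. In particular $n\le N$ for large $N$.

Let $\mathcal J=\{n,2n,4n,\dots,J_*\}$, where $J_*$ is the first term that is at least $64s$. Put $H=|\mathcal J|\le C\ln s$. Every $J\in\mathcal J$ with $J>n$ satisfies $J\le128s$.

For $J\in\mathcal J$, let $m=m(J)$ be the least integer $m\ge0$ with $J/T^m\le n$. Then $m(n)=0$. For $J>n$ we have $T^{m-1}<J/n\le128s$, so $m-1\le2\log_2(128s)/\ell$ and $m\le L$. Using $2b=16L^6T$, we get for $J>n$
\begin{equation}\label{eq:sizes}
(2b)^{m-1}\le\frac{\Gamma J}{n},\qquad R(2b)^{2(m-1)}\le\frac{R\Gamma^2J^2}{n^2}\le\frac J2 .
\end{equation}

Put $\varepsilon_J=\min\{\frac12,\frac1{80}\sqrt{J/(sH)}\}$. By \eqref{eq:bias}, there is a probability measure $\rho_J$ on at most $CL^{11}\varepsilon_J^{-2}\le CL^{12}(1+s/J)$ points for which the right side of \eqref{eq:main} at sparsity $n$ is at most $\varepsilon_J$. Fix these measures. By Theorem~\ref{thm:rip}, with probability at least $1-HN^{-8}\ge1-N^{-7}$,
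\begin{equation}\label{eq:event}
\delta_n(\bPhi_{\rho_J})\le\varepsilon_J\qquad\text{for all }J\in\mathcal J .
\end{equation}

Let $\nu_{J,c}$ be the convolution of $\rho_J$ with the uniform measure on the multiples of $1/q_{c,m(J)}$ in $\T$. Let $\nu_J$ be the average of $\nu_{J,c}$ over $c\in\mathcal C$, and let $\nu$ be the average of $\nu_J$ over $J\in\mathcal J$.

The measure $\nu_n=\rho_n$ has at most $CL^{12}\sqrt s$ points. For $J>n$, \eqref{eq:sizes} gives
\[
|\mathrm{supp}\,\nu_J|\le R\cdot\frac{2b\Gamma J}{n}\cdot\frac{CL^{12}s}{J}\le CbL^{12}\sqrt{Rs}.
\]
Summing over the $H\le CL$ levels and adding $n$ proves \eqref{eq:count}.

\emph{One level.} Assume \eqref{eq:event} and fix $\z\in\mathbb{C}^N$. Write $E_{J,c}=\|\bPhi_{\nu_{J,c}}\z\|_2$ and $E_J=\|\bPhi_{\nu_J}\z\|_2$. Then $E_J^2$ is the average of $E_{J,c}^2$ over the seeds, and $\sum_JE_J^2=H\|\bPhi_\nu\z\|_2^2$.

For $q=q_{c,m(J)}$, let $\z^{(a)}$ be the restriction of $\z$ to the class $a$ modulo $q$. Orthogonality of the characters modulo $q$ gives $\frac1q\sum_{j=0}^{q-1}|f_\z(t+j/q)|^2=\sum_a|f_{\z^{(a)}}(t)|^2$. Hence
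\begin{equation}\label{eq:bands}
E_{J,c}^2=\sum_a\|\bPhi_{\rho_J}\z^{(a)}\|_2^2 .
\end{equation}

Let $z^\downarrow_J$ be the $J$-th largest modulus among the entries of $\z$, with $z^\downarrow_J=0$ for $J>N$. We claim that
\begin{equation}\label{eq:level}
\sqrt J\,z^\downarrow_J\le12E_J+8\varepsilon_J\|\z\|_1/\sqrt J .
\end{equation}
Assume $J\le N$, and let $S$ index the $J$ largest entries. Fix a seed $c$, and let $S_a$ be the part of $S$ in the class $a$. If $|S_a|\le n$, Lemma~\ref{lem:sort} applied to $\z^{(a)}$ gives
\[
\|\z_{S_a}\|_1\le\sqrt{|S_a|}\,\|\z_{S_a}\|_2\le3\sqrt{|S_a|}\,\|\bPhi_{\rho_J}\z^{(a)}\|_2+2\varepsilon_J\|\z^{(a)}\|_1 .
\]
Sum over these classes. By the Cauchy--Schwarz inequality and \eqref{eq:bands},
\begin{equation}\label{eq:light}
\sum_{a:\,|S_a|\le n}\|\z_{S_a}\|_1\le3\sqrt J\,E_{J,c}+2\varepsilon_J\|\z\|_1 .
\end{equation}
At least $J/2$ elements of $S$ appear on the left for at least half of the seeds. For $J=n$ this is trivial, and for $J>n$ it follows from Lemma~\ref{lem:bank} and \eqref{eq:sizes}. Averaging \eqref{eq:light} over the seeds therefore gives $\frac J4z^\downarrow_J\le3\sqrt JE_J+2\varepsilon_J\|\z\|_1$, which is \eqref{eq:level}.

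\emph{All levels.} Split the entries of $\z$ into three groups by rank.
\begin{itemize}
\item By Lemma~\ref{lem:sort}, the $n$ largest entries have $\ell_2$ norm at most
\[
3E_n+\frac{2\varepsilon_n\|\z\|_1}{\sqrt n}\le3\sqrt H\,\|\bPhi_\nu\z\|_2+\frac{\|\z\|_1}{40\sqrt s}.
\]
\item The entries with rank in $(J,2J]$ have $\ell_2$ norm at most $\sqrt J\,z^\downarrow_J$. By \eqref{eq:level} and Minkowski's inequality, those with rank in $(n,J_*]$ have $\ell_2$ norm at most
\[
\Big(\sum_{J\in\mathcal J}J\,(z^\downarrow_J)^2\Big)^{1/2}\le12\sqrt H\,\|\bPhi_\nu\z\|_2+\frac{\|\z\|_1}{10\sqrt s}.
\]
\item Each remaining entry has modulus at most $\|\z\|_1/J_*$. These entries have $\ell_2$ norm at most $\|\z\|_1/\sqrt{J_*}\le\|\z\|_1/(8\sqrt s)$.
\end{itemize}
Since $\frac1{40}+\frac1{10}+\frac18=\frac14$, adding the three bounds gives
\[
\|\z\|_2\le15\sqrt H\,\|\bPhi_\nu\z\|_2+\frac{\|\z\|_1}{4\sqrt s}.
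\]
The event \eqref{eq:event} does not depend on $\z$, so $\bPhi_\nu$ is $(s,C\sqrt{\ln s})$-stable on this event.
\end{proof}

\end{document}
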